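# Epidemic Learning without Global Knowledge: The Mixing Time of Gossip-Based Peer Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the convergence time of view shuffling, the gossip protocol behind peer-sampling services such as Cyclon. Each of $n$ nodes stores $k$ identifiers and repeatedly swaps a constant fraction of them with a node it knows. Epidemic Learning (EL), like many epidemic algorithms, relies on such a service for random peers, but is analyzed as if the samples were independent and uniform. We prove that for $C\log n\le k\le n$, from **any** weakly connected initial network, $\mathcal O(k\log n)$ exchanges per node bring the joint law of all $nk$ stored identifiers polynomially close in total variation to independent uniform samples. This bound is tight. To our knowledge, no polynomial bound was known for this protocol. As a consequence, EL keeps its convergence guarantee when each node knows only $\mathcal O(\log n)$ others and the initial topology is arbitrarily badly connected.

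## 1 Introduction

In decentralized learning, the speed of training depends on who communicates with whom. De Vos et al. [1] showed that fresh random peers are a very good choice. In their algorithm EL-Local, every node sends its model to $s$ uniformly random nodes in each round. Linear speedup is then reached after $\mathcal O(n^3/s^2)$ rounds, against $\mathcal O(n^{11})$ in the corresponding bound for a ring.

Drawing these peers directly requires every node to know the whole system. The decentralized alternative proposed in [1] is a *peer-sampling service* [2, 3], in which each node keeps a small view and shuffles it with the views of others. Experiments show that shuffling quickly produces a random-looking network. Theory has established convergence only in the limit, and Guerraoui et al. [5] single out the missing convergence time as the gap in the guarantees of these services.

The difficulty is that shuffling chooses its partners from the very views it is meant to randomize. There is no fixed graph whose spectral gap could be used, and at the start a single identifier may be all that links two halves of the system.

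**Our contributions**

- We prove that shuffling turns any weakly connected overlay into a load-balanced expander within $\mathcal O(k\log n)$ exchanges per node (Theorem 1a).
- We prove that, in the same time, all views become **jointly** independent and uniform, up to a polynomially small error (Theorem 1b).
- We show that both bounds are **optimal** up to a constant factor (Theorem 1c).
- We deduce that EL-Local can be run from any connected network with logarithmic views (Corollary 1).

**Table 1:** Published guarantees for local rewiring with $k$ neighbors per node, from a worst-case connected start. A flip moves two edges, whereas an exchange moves $\Theta(k)$ identifiers.

| Protocol | Degree | Guarantee | Operations per node |
|---|---|---|---|
| View shuffling [6] | fixed | uniform views | no bound |
| Pointer-Push&Pull [7] | fixed | uniform overlay | no bound |
| Edge flips [9] | even $k\ge4$ | uniform overlay | $\mathcal O(n^{15}k^{36}\log n)$ |
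| Edge flips [11] | $\Omega(\log^2 n)$ | expander | $\mathcal O(k\log^2 n)$ |
| PeerSwap [5] | fixed | uniform samples | depends on the initial spectral gap |
| **View shuffling (this paper)** | $\Omega(\log n)$ | **uniform overlay** | $\Theta(k\log n)$ |

## 2 Peer Sampling by Shuffling

### 2.1 Problem statement

Each node $v\in[n]$ holds a *view*, which is a multiset of $k$ identifiers from $[n]$. The *overlay* is the directed multigraph with one arc $v\to x$ for each entry $x$ in the view of $v$. We assume only that the initial overlay is weakly connected, that is, connected when directions are ignored.

Let $X_t\in[n]^{nk}$ list the views after $t$ steps, each view in uniformly random order. Let $\pi$ be the uniform distribution on $[n]^{nk}$. We ask how large $t$ must be for the law of $X_t$ to be close to $\pi$.

### 2.2 Description of the protocol

We study the basic shuffle of [3, 4] with shuffle length $\ell$.

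**Algorithm 1** (one step of shuffling)

1. A uniformly random node $p$ picks a uniformly random entry $q$ of its view. If $q=p$, the step ends.
2. Node $p$ overwrites this entry with its own identifier.
3. Node $p$ sends this entry to $q$, together with $\ell-1$ of its other entries chosen uniformly.
4. Node $q$ replies with $\ell$ uniformly chosen entries of its own view.
5. Both nodes replace the entries they sent by those they received.

A step reverses the arc $p\to q$ and moves the tails of other arcs between $p$ and $q$, so it preserves weak connectivity. It also preserves $\pi$: once the positions to be swapped are chosen and matched, the step is undone by an equally likely step initiated by $q$.

We define **EL-Shuffle** as EL-Local with a different sampling step. Before each learning round, the nodes run Algorithm 1 for a prescribed number of steps. Each node then sends its model to a uniform $s$-subset of the distinct other nodes in its view, or to all of them if there are fewer than $s$.

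## 3 Theoretical Analysis

### 3.1 Convergence of shuffling

**Theorem 1.** *For every $a\ge1$ there is a constant $C_a$ with the following property. Let $n\ge2$, $C_a\log n\le k\le n$ and $k/4\le\ell\le3k/4$. Run Algorithm 1 from any weakly connected overlay, and let $t\ge C_a\,nk\log n$.*

**a)** *With probability at least $1-n^{-a}$, after $t$ steps all in-degrees lie in $[k/2,2k]$, and every set $S$ of at most $n/2$ nodes is joined to its complement by at least $k|S|/400$ arcs, counting both directions.*

**b)** *The overlay is mixed:*
$$\|\mathrm{Law}(X_t)-\pi\|_{\rm TV}\le n^{-a}.$$

**c)** *Conversely, there is a weakly connected start from which, after any $t\le\frac12nk\log n$ steps, some cut is crossed by a single arc with probability $1-\mathcal O(n^{-1/2})$. The distance in (b) is then $1-\mathcal O(n^{-1/2})$.*

For the application, we use the setting of [1]. The local losses are $L$-smooth, the gradient noise has variance at most $\sigma^2$, the heterogeneity is at most $\mathcal H$, and the average loss $f$ has initial suboptimality at most $\Delta_0$. Node $i$ holds the model $x^{(i)}_r$ in round $r$.

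**Corollary 1.** *Let $k$ and $\ell$ be as in Theorem 1 with $a\ge 3$, and let $s\le k/4$ and $T\le n^{a-2}$. Run EL-Shuffle from any weakly connected overlay, with $\lceil C_ank\log n\rceil$ shuffling steps before each round and the step-size of [1, Theorem 1b]. Then, for an event $\mathcal E$ of probability at least $1-1/n$,*
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{nT}\sum_{i\in[n]}\sum_{r<T}\|\nabla f(x_r^{(i)})\|^2\Big]\in\mathcal O\left(\sqrt{\frac{L\Delta_0(\sigma^2+\mathcal H^2/s)}{nT}}+\sqrt[3]{\frac{L^2\Delta_0^2(\sigma^2+\mathcal H^2)}{sT^2}}+\frac{L\Delta_0}{T}\right).$$

Both results are proved in Appendix A.

### 3.2 Discussion and comparison to prior results

**Independence of the initial topology.** For $k\in\Theta(\log n)$, every start is forgotten after $\mathcal O(\log^2n)$ exchanges per node, whether it is a path, a star or a chain of cliques. EL-Shuffle then inherits the $\mathcal O(n^3/s^2)$ transient rounds of EL-Local. The overhead is $\mathcal O(\log^3n)$ identifiers per node and round, whatever the size of the model.

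**Joint uniformity.** Theorem 1b controls all views at once. Any probability bound proved for an overlay with independent uniform out-neighbors therefore holds for the shuffled overlay, up to an additive $n^{-a}$.

**Scope.** The theorem does not cover sublogarithmic views. For $k\le(1-\delta)\log n$, even $\pi$ leaves some nodes in nobody's view. We also assume atomic exchanges and fixed membership, and we keep duplicates and self-entries. Deployed Cyclon discards such entries and contacts its oldest entry instead of a random one. We do not analyze that variant.

## 4 Related Work

**Peer sampling.** Shuffling was introduced in [4] and developed in [2, 3]. Its limiting uniformity is studied in [6], and [7] treats a version that moves single pointers. Gurevich and Keidar [8] analyze the steady state of a loss-tolerant protocol. PeerSwap [5] has quantitative guarantees, but it permutes nodes on a graph of fixed shape and so cannot repair a bottleneck.

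**Overlay rewiring.** Edge flips are a local operation on undirected regular graphs. Their mixing time is bounded in [9], and the time they need to build an expander in [10, 11]. Götte et al. [12] build expanders with a dedicated algorithm that replaces edges by random walks. As in [11, 12], we grow small cuts in stages and use Karger's cut counting [13]. Our decomposition into well-connected parts follows Benczúr and Karger [14].

**Card shuffling.** Revealing cards one at a time and bounding a squared distance for each is the method of Hoang, Morris and Rogaway [15]. Czumaj [16] showed that switching networks of logarithmic depth mix all but a constant fraction of the cards. Extracting entropy from a layer of random swaps is due to Morris [17]. Mixing of all but a constant fraction does not control the remaining cards, and the entropy method alone costs an extra logarithm. We combine the two by splitting off a $1/\log n$ fraction of the cards. This step compares noise with erasure, in the spirit of Samorodnitsky [18].

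## 5 Conclusions

View shuffling produces independent uniform views in $\Theta(k\log n)$ exchanges per node from the worst connected start. This justifies the sampling assumption of Epidemic Learning using only local knowledge. Sublogarithmic views, oldest-first selection and churn remain open.

# Appendix

**Organization.** Appendix A states five lemmas and derives the main results from them. Appendix B proves the lemmas.

## A Convergence Proof

**Notation.** Let $m=nk$. We regard the entries as $m$ *cards*, each with a *holder* and a *name* (the identifier written on it). The card picked in line 1 is *played*, which interchanges its holder and name. The played cards are independent, uniform and independent of the initial state. The $m$ positions of $X_t$ are *slots*.

Let $\varepsilon$ be a sufficiently small absolute constant. A *window* is an interval of $W=\lfloor\varepsilon m\rfloor$ steps, and its *passengers* are the cards not played during it. The letters $c,C$ denote positive absolute constants independent of $\varepsilon$, whereas $c_\varepsilon,C_\varepsilon$ may depend on $\varepsilon$.

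A quantity attached to a window starting at time $t$ is *negligible* if, for every $K$, it is at most $n^{-K}$ once $k/\log n$ and $t/(m\log n)$ exceed a constant depending on $K$. An event holds *w.h.p.* if its failure probability is negligible. Since $m\le n^2$, factors polynomial in $m$ preserve negligibility. Since $k\le n$, we may take $n$ large.

Let $e(v,S)$ be the number of cards held by $v$ with a name in $S$. Define
$$b(S,Q)=\sum_{v\notin Q}e(v,S)+\sum_{v\in Q}e(v,S^c),\qquad \Xi(S)=\min_Qb(S,Q)=\sum_v\min\{e(v,S),e(v,S^c)\}.$$
Here $b$ is the cut function of the bipartite graph between names and holders, and $b(S,S)$ is the number of overlay arcs crossing $S$. Put $c_0=1/400$ and $\rho_r(S)=\min\{r,|S|,n-|S|\}$. A state is *$r$-good* if $\Xi(S)\ge c_0k\rho_r(S)$ for all $S$.

We write $D(Y)$ for the relative entropy of $Y$ with respect to its law in equilibrium, which is uniform for vectors, permutations and injections. We write $D(Y\mid Z)$ for the averaged conditional version. For a set $J$ of slots, $\Pi_J$ permutes the entries in $J$ uniformly, and
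$$\mathrm{Ent}_J(X)=D(X)-D(\Pi_JX).$$
Finally,
$$D_t:=D(X_t)=D_t^{\rm name}+D_t^{\rm arr},\qquad D_t^{\rm name}=D(\Pi_{[m]}X_t),\qquad D_t^{\rm arr}=\mathrm{Ent}_{[m]}(X_t).$$
The first part concerns the in-degrees, and the second the arrangement of the cards. Since $\pi$ is stationary, $D_t$ is nonincreasing. Also $D_0\le m\log n$.

### A.1 Proof steps

**Load balance.**

**Lemma 1.** *W.h.p., at every step of a window, (a) all in-degrees lie in $[k/2,2k]$, and (b) each node is the holder or name of at most $C\varepsilon k$ non-passengers.*

We take $\varepsilon$ small enough that the bound in (b) is at most $k/50$. In each exchange, both partners then send at least $k/5$ passengers and keep at least $k/5$.

**Growth of cuts.** The next two lemmas remove the thin cuts and then double the remaining ones.

**Lemma 2.** *W.h.p., a window ends in a $1$-good state.*

**Lemma 3.** *Let $r\ge1$. W.h.p., if a window starts in an $r$-good state, it ends in a $2r$-good state.*

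**Partial mixing.** Choose a uniformly random ordered list $F$ of $W$ passengers. Let $A$ consist of all but its last $j_0=\lceil m/\log n\rceil$ cards. Let $\mathcal R$ record:

- the set $F$ and the initial names of the cards outside $F$;
- the sequence of played cards;
- all moves and final slots of the cards outside $F$.

Let $\varphi:F\to F'$ map the cards of $F$ to their final slots. The set $F'$ is determined by $\mathcal R$.

**Lemma 4.** *The quantity $D(\varphi|_A\mid\mathcal R,A)$, taken with respect to a uniform injection $A\to F'$, is negligible.*

**Decay of entropy.**

**Lemma 5.** *For a negligible $\eta_t$,*

*(a) $\;D_t-D_{t+W}\ge c_\varepsilon D_t^{\rm arr}-\eta_t$;*

*(b) $\;D^{\rm name}_{t+1}\le(1-1/m)D_t^{\rm name}+(2/m)D_t^{\rm arr}$.*

### A.2 Proof of Theorem 1

**Part (a).** Apply Lemma 2, and then Lemma 3 to $\lceil\log_2n\rceil$ consecutive windows. The resulting state is $n$-good. Conclude with $b(S,S)\ge\Xi(S)$ and Lemma 1.

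With Cheeger's inequality, part (a) gives w.h.p., for $\lambda=c_0^2/6$,
$$\sum_{\text{arcs }p\to q}(\mu_p-\mu_q)^2\ge\lambda k\|\mu\|^2\qquad\text{whenever }\sum_v\mu_v=0.\tag{1}$$
This uses only Lemmas 1–3, and will be used to prove Lemma 4.

**Part (b).** With $c_\varepsilon$ from Lemma 5, set
$$\Lambda_t=D_t^{\rm name}+\frac{3}{c_\varepsilon m}\sum_{u=t}^{t+W-1}D_u.$$
Lemma 5 gives
$$\Lambda_{t+1}-\Lambda_t\le\frac1m\Big(-D_t^{\rm name}+2D_t^{\rm arr}-3D_t^{\rm arr}+C_\varepsilon\eta_t\Big)=\frac{-D_t+C_\varepsilon\eta_t}m.$$
Monotonicity of $D_t$ gives $\Lambda_t\le C_\varepsilon D_t$ and $D_{t+W}\le C_\varepsilon\Lambda_t$. Hence $\Lambda_t$ contracts by a factor $1-1/(C_\varepsilon m)$ per step, up to a negligible error. It starts below $C_\varepsilon m\log n$, so $D_t\le n^{-2a}$ after $\mathcal O_a(m\log n)$ steps. Pinsker's inequality concludes.

**Part (c).** Give each node $i<n$ one card naming $i+1$, and let every other card name its holder. Until the special card of node $i$ is played, it is the only arc crossing $\{1,\dots,i\}$.

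Each special card remains unplayed with probability $(1-1/m)^t\ge n^{-1/2}/2$, and these events are negatively correlated. By Chebyshev's inequality, some special card remains with probability $1-\mathcal O(n^{-1/2})$. By (a) and (b), a cut with a single arc has $\pi$-probability at most $2n^{-a}$. ∎

### A.3 Proof of Corollary 1

Under $\pi$, until $s\le k/4$ distinct other nodes have appeared in a view, each further entry is such a new node with probability at least $1/2$. Thus all views contain $s$ of them, except with probability $ne^{-ck}\le n^{-a}$. By symmetry, the selected $s$-subsets are then independent and uniform.

The overlay is always weakly connected, so Theorem 1b applies before each round, conditionally on the past. We can therefore couple EL-Shuffle and EL-Local so that they agree in all rounds, except with probability $2Tn^{-a}\le1/n$. Let $\mathcal E$ be the event of agreement and apply [1, Theorem 1b], which is the stated bound for EL-Local. ∎

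## B Proof of the Main Lemmas

We begin with three tools.

**Lemma 6 (union bound over cuts).** *Fix $\delta>0$. Consider a weighted graph with at most $2n$ vertices and minimum cut at least $\delta k$. Suppose each cut of weight $y$ has a bad event of probability at most $e^{-\delta y}$. Then w.h.p. no bad event occurs.*

*Proof.* For each integer $i\ge1$, at most $(2n)^{2i}$ cuts weigh at most $i$ times the minimum [13]. The total probability is thus at most $\sum_{i\ge1}(2n)^{2i+2}e^{-i\delta^2k}$. ∎

The second tool separates the choice of partners from the cards being shuffled. Fix the initial state of a window and the sequence of played cards. We may *hide* any passenger, and any other card from its last play onwards. We reveal all moves of cards that are not hidden.

**Lemma 7 (hidden cards).** *The revealed data determine the partners of each exchange and the number of hidden cards each partner sends. Given these data, the hidden cards sent are uniform subsets of the prescribed sizes, chosen independently at each exchange. Moreover, the number of cards from a fixed hidden set that lie in a fixed set of views at a fixed step is distributed as a sum of independent Bernoulli variables.*

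*Proof.* Hidden cards are never played, so the evolution of the revealed cards does not depend on their arrangement. A uniform subset of a view, conditioned on its revealed part, is uniform on the hidden part. This proves the first two claims.

The hidden cards therefore move by deterministic relocations and uniform permutations within views. The indicator vector of the positions of a fixed set of them starts deterministic, hence strongly Rayleigh. By [19], this property is preserved by swapping two coordinates with a given probability and by limits, hence by uniform permutations of a block. Also by [19], any partial sum of a strongly Rayleigh vector is distributed as a sum of independent Bernoulli variables. ∎

The third tool consists of two inequalities for a random permutation $\tau$ of $N$ objects with density $g$:

- Subadditivity ([20], see [21] for the entropy form): $\sum_iD(\tau(i))\le2D(\tau)$.
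- The log-Sobolev inequality [22]: $D(\tau)\le CN\log N\;\mathbb E\big(\sqrt{g(\omega)}-\sqrt{g(\omega')}\big)^2$, where $\omega$ is uniform and $\omega'$ differs from it by a uniform transposition.

Let $I$ be a set of $N$ slots, and let $J\subseteq I$ be a uniform $j$-subset. Then
$$\mathbb E\,\mathrm{Ent}_J\ge\frac{j(j-1)}{N(N-1)}\mathrm{Ent}_I,\qquad\text{and for }j=2,\qquad\mathbb E\,\mathrm{Ent}_J\ge\frac{c}{N\log N}\mathrm{Ent}_I.\tag{2}$$
To see this, condition on the entries outside $I$ and on the multiset inside $I$, and order equal entries at random. By subadditivity, removing a uniform slot from $I$ retains a fraction at least $1-2/N$ of $\mathrm{Ent}_I$. Iterating gives the first bound. The second follows from the log-Sobolev inequality, because on each two-point orbit the entropy of $g$ is at least the variance of $\sqrt g$.

### B.1 Proof of Lemma 1

**Property (a).** The in-degree $d$ of a node $x$ changes by $\mathbf 1\{p=x\}-\mathbf 1\{q=x\}$, and these two events have probabilities $1/n$ and $d/m$. Let $z=1+\theta$ with $|\theta|\le1/2$. Using $z+1/z\ge2$ for the steps with $p=q=x$, the new in-degree $d'$ satisfies
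$$\mathbb E z^{d'}\le z^d\Big(1+\frac\theta n-\frac{d\theta}{mz}\Big)\le e^{\theta/n}(1+\theta')^d,\qquad 1+\theta'=ze^{-\theta/(mz)}.$$
Since $\theta'=\theta(1-1/m+\mathcal O(m^{-2}))$, iteration gives $\mathbb E(1+\theta)^{d_t}\le Ce^{\theta k}$ for $t\ge2m\log m$. Markov's inequality with $\theta=\pm1/2$ bounds both tails by $Ce^{-ck}$.

**Property (b).** Fix a step and a node $v$. Future plays are independent of the current state. So, by (a) and Chernoff's bound, w.h.p. at most $6\varepsilon k$ cards held by or naming $v$ will be played later in the window. A card that has already been played and names $v$ was last played by $v$, and w.h.p. $v$ initiates at most $2\varepsilon k$ steps. It remains to bound the cards held by $v$ whose last play is over.

Give each node a depth, initially $0$. At an exchange, set the depths of both partners to their maximum plus one. While (a) holds, each node takes part in a step with probability at most $3/n$. Hence $\sum_v2^{\mathrm{depth}(v)}$ grows in expectation by a factor at most $1+9/n$ per step, and w.h.p. all depths stay below $20\varepsilon k$.

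Now hide all passengers, and hide every other card from its last play onwards. By the first bound above, each view always has at least $k/2$ hidden cards. Let $f_v$ be the conditional expected fraction of non-passengers among the hidden cards of $v$. An exchange makes both $f_p$ and $f_q$ at most $\max\{f_p,f_q\}+2/k$. So $f_v\le2\,\mathrm{depth}(v)/k\le40\varepsilon$. By Lemma 7 and Chernoff's bound, the actual count is w.h.p. at most $80\varepsilon k$. ∎

### B.2 Proof of Lemma 2

Hide the passengers of a window. The event of Lemma 1 is determined by the revealed data, and we work on it. Define $\bar e,\bar b,\bar\Xi$ like $e,b,\Xi$, using conditional expected numbers of passengers. We record two facts.

**(F1)** $\bar\Xi(S)$ is nondecreasing during the window. Indeed, an exchange splits the vector $(\bar e(v,S),\bar e(v,S^c))$ of each partner into two proportional parts and adds parts together. The minimum of two coordinates is homogeneous and superadditive.

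**(F2)** Suppose that at some step $\bar\Xi(S)\ge ck$ for all $S\ne\emptyset,[n]$. Then w.h.p. $\Xi\ge\bar\Xi/4$ at that step. Indeed, $\bar b$ then has minimum cut at least $\min\{c,1/2\}k$. One of the two sums in $\bar b(S,Q)$ is at least half the total. By Lemma 7, $b(S,Q)<\bar b(S,Q)/4$ thus has probability at most $e^{-\bar b(S,Q)/16}$, and Lemma 6 applies.

Join two nodes in the *contact graph* of the window if they exchange during it. Let $B$ be its number of components, and let $B'$ be the same number for the next window.

**Step 1: the contact graph becomes connected.** Let $\bar G$ be the undirected graph on $[n]$ with weights $\bar e(v,\{x\})+\bar e(x,\{v\})$ at the end of the window.

Suppose some exchange crosses a set $S$, and consider the last one. Each passenger of either partner ends that exchange on either side with conditional probability at least $1/5$, and never changes side again. So the cut $S$ has weight at least $k/10$ in $\bar G$.

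Put $\delta=\varepsilon/80$. Starting from $[n]$, repeatedly split any part whose induced subgraph of $\bar G$ has a cut of weight below $\delta k$. This ends with $N$ parts, and with total weight at most $\delta k(N-1)$ between parts. At most $B$ parts are unions of contact components. Every other part has boundary at least $k/10$. Therefore $N\le B+20\delta(N-1)$, that is,
$$(1-\varepsilon/4)(N-1)\le B-1.$$

As in (F2), w.h.p. every cut within each part contains at least $\delta k/4$ actual arcs. A given set of $y$ cards is entirely unplayed in the next window with probability at most $e^{-\varepsilon y/2}$. By Lemma 6, w.h.p. each part is connected by cards that are played in the next window.

If a card is played in a window, its initial holder and initial name lie in the same contact component. This is because the card travels along exchanges until its holder contacts its name. So each part lies inside one component of the next contact graph.

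Finally, the overlay is weakly connected, so some $N-1$ cards form a spanning tree on the parts. Each is played with probability at least $\varepsilon/2$. Up to negligible errors,
$$\mathbb E[B'-1]\le(1-\varepsilon/2)\,\mathbb E[N-1]\le(1-\varepsilon/4)\,\mathbb E[B-1].$$
Since $B\le n$, iterating over $\mathcal O(\log n)$ windows shows that $B=1$ w.h.p.

**Step 2: a connected contact graph gives a $1$-good state.** Suppose $B=1$, and suppose $\bar\Xi(S)<k/100$ at the end of the window for some $S\ne\emptyset,[n]$. By (F1), this holds throughout the window.

Call $S$ or $S^c$ the *majority* of a view according to which has the larger expected count. An exchange between views with opposite majorities would leave each with more than $k/10$ of both kinds, which is impossible. An exchange between views with the same majority preserves it. As $B=1$, all views have the same majority, say $S$.

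Then $\bar\Xi(S)$ is the number of passengers with names outside $S$. This is at least $k/2-k/50$, a contradiction. Hence $\bar\Xi(S)\ge k/100$ for all $S\ne\emptyset,[n]$, and (F2) gives $\Xi(S)\ge k/400$. ∎

### B.3 Proof of Lemma 3

**Step 1: cuts persist.** Suppose that at some time $u$ we have $\Xi_u(S)\ge c_0k/8$ for all $S\ne\emptyset,[n]$. In the window starting at $u$, more than half of a given set of $y$ cards is played with probability at most $e^{-y/2}$. By Lemma 6, w.h.p. the passengers retain half of every bipartite cut. Facts (F1) and (F2) then give, w.h.p.,
$$\Xi_{u'}(S)\ge\Xi_u(S)/8\qquad\text{for all }S\text{ and }u\le u'\le u+W.\tag{3}$$
In particular, if our window starts $r$-good, then w.h.p. throughout it
$$\text{all in-degrees lie in }[k/2,2k],\quad\text{and}\quad\Xi(Q)\ge c_0k\rho_r(Q)/8\ \text{ for all }Q.\tag{4}$$

Fix $S\ne\emptyset,[n]$ and define
$$a_v=\frac{e(v,S)}k,\qquad\psi_v=a_v(1-a_v),\qquad\Psi=\sum_v\psi_v,\qquad\Gamma=\frac1k\sum_{\text{arcs }p\to q}(a_p-a_q)^2.$$
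Let $M=16c_0\rho_r(S)$, and note that $k\Psi\le\Xi(S)\le2k\Psi$. If $\Psi$ reaches $M$ during the window, (3) gives $\Xi(S)\ge2c_0k\rho_r(S)\ge c_0k\rho_{2r}(S)$ at its end. It suffices to show that this happens for every $S$.

**Step 2: if (4) holds and $\Psi<M$, then $\Gamma\ge cM$.** Let $Q_\theta=\{v:a_v>\theta\}$ for $\theta\in(1/4,3/4)$. We have $\sum_va_v\ge|S|/2$, and the nodes with $a_v\le3/4$ contribute at most $4\Psi\le|S|/4$ to this sum. So $|Q_\theta|\ge|S|/4$, and symmetrically $|Q_\theta^c|\ge|S^c|/4$. By (4), at least $ckM$ arcs cross each $Q_\theta$.

An arc that crosses some $Q_\theta$ has $|a_p-a_q|\ge1/8$ or $a_p\in[1/8,7/8]$. There are at most $Ck(\Gamma+\Psi)$ such arcs. Integrating over $\theta$ and applying Cauchy–Schwarz gives $M^2\le C\Gamma(\Gamma+M)$, so $\Gamma\ge cM$.

**Step 3: drift.** Consider an exchange between $p\ne q$. Let $\delta=a_p-a_q$ and $y=a_p+a_q$, with primes denoting values after the exchange. We have
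$$\psi_p+\psi_q=y-y^2/2-\delta^2/2.$$
Only the renaming of the played card changes $y$. It lowers $y-y^2/2$ by at most $1/k$. It does so only on the event $\mathcal B$ that the side of the played name ($S$ or $S^c$) makes up at most half of the two views together.

On $\mathcal B$, either that side fills at most $3/4$ of the view of $p$, or $|\delta|\ge1/2$. Hence $\Pr(\mathcal B)\le C(\Psi+\Gamma)/n$.

Set $Z_+=\delta^2/2$ and $Z_-=\delta'^2/2+\mathbf 1_{\mathcal B}/k$. If $p=q$ or $a_p=a_q\in\{0,1\}$, set both to zero instead. In all cases $\Psi'-\Psi\ge Z_+-Z_-$, and $Z_\pm\in[0,1]$.

Given the played card, $\delta'$ has mean $(1-2\ell/k)\delta+\mathcal O(1/k)$. Its variance is at most $C(\psi_p+\psi_q)/k$, by the hypergeometric variance formula. Outside the exceptional cases we have $\psi_p+\psi_q+\delta^2\ge1/(2k)$, so
$$\mathbb E\,\delta'^2\le\delta^2/2+C(\psi_p+\psi_q)/k.$$
Under the assumptions of Step 2, averaging over the played card gives
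$$\mathbb EZ_+=\frac\Gamma{2n},\qquad\mathbb EZ_-\le\frac\Gamma{4n}+\frac{C(\Psi+\Gamma)}{kn}\le\frac\Gamma{3n}.$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\,e^{-(\Psi'-\Psi)/12}\le1-\frac\Gamma{144n}\le e^{-cM/n}.$$

The probability that (4) and $\Psi<M$ both hold throughout the window is therefore at most $e^{M/12-cMW/n}\le e^{-c\varepsilon kM}$. This event requires the initial value of $\Xi(S)$ to be below $2kM$. That value is the weight of a cut in the initial bipartite graph, whose minimum cut is at least $c_0k$. Lemma 6 now excludes the event for all $S$ simultaneously. ∎

### B.4 Proof of Lemma 4

Let $J$ be the last $j$ cards of $F$, where $j_0\le j\le W$, and let $x$ be the first card of $J$. Condition on the initial state and on the list $F$. Hide $J$, and reveal the plays and all other moves in time order.

Let $h_v$ be the number of cards of $J$ held by $v$, and put
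$$\mu_v=\Pr(v\text{ holds }x\mid\text{revealed data})-\frac{h_v}j,\qquad V=\sum_v\mu_v^2,\qquad U=\sum_v\frac{\mu_v^2}{h_v},$$
with $0/0=0$. Then $\sum_v\mu_v=0$ and $U\le V\le2$.

At the end of the window, the conditional law of the slot of $x$ has $\chi^2$-divergence $jU$ from the uniform law on the $j$ available slots. By the chain rule and convexity of relative entropy, it suffices to prove that the final value of $\mathbb EV$ is negligible for each $j$.

**Step 1: one exchange.** Let $\xi$ and $\zeta$ be the fractions of their hidden cards that $p$ and $q$ send. Then
$$\mu_p'=(1-\xi)\mu_p+\zeta\mu_q,\qquad\mu_q'=\xi\mu_p+(1-\zeta)\mu_q.$$
These fractions are independent, with means $\ell/k+\mathcal O(1/k)$ and variances at most $1/(4h_p)$ and $1/(4h_q)$. Hence
$$\mathbb E[V'-V]\le-\tfrac38(\mu_p-\mu_q)^2+\frac Ck(\mu_p^2+\mu_q^2)+\frac12\Big(\frac{\mu_p^2}{h_p}+\frac{\mu_q^2}{h_q}\Big).$$

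By Cauchy–Schwarz, $U'\le U$ always. Let $H=j/(4n)$, which is at least $k/(4\log n)$ and thus as large as we wish. If $\max\{h_p,h_q\}\ge H$, Chebyshev's inequality gives $h_p',h_q'\ge H/8$ with probability $1-\mathcal O(1/H)$. In that case, the two new terms of $U$ have expectation at most $C(\mu_p^2+\mu_q^2)/H$, while removing the two old terms cancels the last term above. In all cases,
$$\mathbb E[V'+U'-V-U]\le-\tfrac38(\mu_p-\mu_q)^2+C(\mu_p^2+\mu_q^2)\Big(\frac1H+\mathbf 1\{h_p,h_q<H\}\Big).\tag{5}$$

**Step 2: averaging over the played card.** Suppose $i$ distinct cards have been played so far in the window. Given $F$, each of them is played next with probability $1/m$. By symmetry, each other card outside $F$ is played next with probability $(1-i/m)/(m-i-W)$. All these probabilities lie in $[1/m,2/m]$.

Conversely, given only the history of the chain so far, $F$ and $J$ are uniform subsets of the cards not yet played. So w.h.p. each node holds or is named by at most $C\varepsilon k$ cards of $F$. Then (1) holds for the arcs outside $F$, with $\lambda-C\varepsilon$ in place of $\lambda$.

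Suppose that, w.h.p. at each step,
$$\text{each node has at most }C\varepsilon k\text{ incident arcs whose other end }q\text{ has }h_q<H.\tag{6}$$
Averaging (5) then gives, outside an event of negligible probability,
$$\mathbb E[V'+U'-V-U]\le\frac km\Big(-\frac{3\lambda}8+C\varepsilon+\frac CH\Big)V\le-\frac cn(V+U),$$
provided $\varepsilon$ is small compared with $\lambda$. The final value of $\mathbb EV$ is thus at most $4e^{-c\varepsilon k}$ plus a negligible term. It remains to prove (6).

**Step 3: the case $J=F$.** By Lemma 1, each view contains at least $k/2$ cards not yet played. Given the history of the chain, $h_q$ therefore has mean at least $2H$, and
$$\Pr(h_q<H)\le e^{-H/4}.\tag{7}$$
For $J=F$ we have $H\ge\varepsilon k/5$, so (6) holds.

In this case $x$ is a uniform card of $F$. So Step 2 and Markov's inequality show that w.h.p. every card of $F$ ends in any given view with conditional probability at most $3/(\varepsilon n)$.

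Let $w=\varepsilon k/(4\log n)$. Each name occurs at most $2k$ times. By Lemma 7, the probability that at least $w$ cards of $F$ with a given name end in a given view is at most $(C\log n/(\varepsilon^2n))^{w}$, which is negligible.

Now suppose that $k/\log n$ passengers ended with the same holder and name. Since $F$ is a uniform subset of the passengers, with probability at least $1/2$ it would contain $w$ of them. We conclude:
$$\text{w.h.p., fewer than }k/\log n\text{ passengers share a holder and a name at the end of a window.}\tag{8}$$

**Step 4: general $J$.** Fix a step and a node $p$. Apply (8) and Lemma 1 to the window that ends at this step. After discarding $C\varepsilon k$ arcs at $p$, the number $w_q$ of arcs between $p$ and $q$ satisfies $w_q\le2k/\log n$ and $\sum_qw_q\le3k$.

Given the history of the chain, the counts $h_q$ arise by sampling without replacement. The events $\{h_q<H\}$ are therefore negatively associated. By (7) and Chernoff's bound,
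$$\Pr\Big(\sum_qw_q\mathbf 1\{h_q<H\}\ge\varepsilon k\Big)\le\Big(\frac{3e^{1-H/4}}\varepsilon\Big)^{(\varepsilon/2)\log n}.$$
This is negligible because $H\ge k/(4\log n)$. Hence (6) holds for every $j\ge j_0$. ∎

### B.5 Proof of Lemma 5

**Property (a).** Let $X=X_t$, and identify the cards with their slots at time $t$. Then $F$ is a uniform $W$-subset of slots, independent of $X$.

Describe $X_F$ by its multiset $\mathcal M$ of names and a bijection $\tau$ from the items of $\mathcal M$ to $F$, with equal names ordered at random. Below, entropies of permutations are conditional on $(\mathcal R,\mathcal M)$.

The names in $F$ do not influence the window. So, given $(F,X_{F^c})$, the pair $(\mathcal R,\varphi)$ is independent of $(\mathcal M,\tau)$. The chain rule gives
$$D_t=D(X_{F^c}\mid F)+D(\mathcal M\mid F,X_{F^c})+D(\tau),\qquad D(\tau)=\mathbb E\,\mathrm{Ent}_F(X).$$

Let $O$ consist of $F'$ and the final entries outside $F'$. It is obtained from $(F,X_{F^c})$ by a Markov kernel, so $D(O)\le D(X_{F^c}\mid F)$. In equilibrium, the final entries in $F'$ are independent and uniform given $O$. In general they are described by $\mathcal M$ and $\varphi\tau$. Conditioning on $\mathcal R$ instead of $O$ can only increase their relative entropy. Therefore
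$$D_t-D_{t+W}\ge D(\tau)-D(\varphi\tau).\tag{9}$$

Let $\beta=\mathbb E\,\mathrm{Ent}_J(X)$, where $J$ is a uniform $j_0$-subset of $F$. We bound the right side of (9) in two ways, omitting negligible errors.

*First bound.* Let $I$ be a uniform set of $W-j_0$ items, and condition on it as well. The set $\tau(I)$ is distributed like $A$ and is independent of $\varphi$. By Lemma 4 and convexity, $D(\varphi\tau|_I)$ is negligible. For the remaining items, conditioning also on $\varphi$ gives
$$D\big(\varphi\tau\,\big|\,\varphi\tau|_I\big)\le D\big(\tau\,\big|\,\tau|_I\big)=\beta.$$
The equality holds because fixing $\tau|_I$ leaves exactly the rearrangements of the slots $\tau(I^c)$, and this set is uniform given $\tau$. Thus
$$D(\tau)-D(\varphi\tau)\ge D(\tau)-\beta.\tag{10}$$

*Second bound.* Pair up the slots of $F'$ within each view. This gives at least $(W-n)/2$ pairs, and at least $R=\lfloor W/4\rfloor$ of them have both preimages in $A$. Let $P$ be the list of preimages of the first $R$ such pairs.

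If $\varphi|_A$ were exactly uniform, the law of $P$ would be invariant under permutations of $F$. By Lemma 4 and Pinsker's inequality, $P$ is within negligible expected total variation of a uniform list of $R$ disjoint pairs. Since all entropies here are at most $\log W!$, we may treat it as uniform.

The final views are listed in random order, so independent fair swaps of the paired slots do not change the law of $\varphi$. Insert these swaps and condition on $\varphi$. By convexity,
$$D(\varphi\tau)\le\mathbb E\,D(\tau_R),$$
where $\tau_i$ is $\tau$ after independent fair swaps on the first $i$ pairs of $P$.

Let $g_i=D(\tau)-\mathbb ED(\tau_i)$, which is nondecreasing in $i$. Generate pair $i+1$ by first choosing a uniform $j_0$-subset $J$ of the at least $W/2$ untouched slots, and then a uniform pair in $J$. The operator $\Pi_J$ commutes with the earlier swaps, so $D(\Pi_J\tau_i)\le D(\Pi_J\tau)$. Since $J$ is marginally uniform in $F$,
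$$\mathbb E\,\mathrm{Ent}_J(\tau_i)\ge\beta-g_i\ge\beta-g_R.$$
The second inequality in (2), with $j_0\log j_0\le3m$, gives $g_{i+1}-g_i\ge(c/m)(\beta-g_R)$. Summing over $i<R$ yields $g_R\ge c\varepsilon(\beta-g_R)$. Hence
$$D(\tau)-D(\varphi\tau)\ge c_\varepsilon\beta.\tag{11}$$

Together, (10) and (11) give $D(\tau)-D(\varphi\tau)\ge c_\varepsilon D(\tau)$. The first inequality in (2) gives $D(\tau)\ge c\varepsilon^2D_t^{\rm arr}$. With (9), this proves (a).

**Property (b).** Number the cards uniformly at random. Let $y_i$ be the name of card $i$, and let $u_i$ be its slot. Then $D(y)=D_t^{\rm name}$ and $D(u\mid y)=D_t^{\rm arr}$.

A step chooses a uniform $i$ and replaces $y_i$ by the owner of slot $u_i$. Write $y_{-i}$ for $y$ without coordinate $i$. By convexity, the chain rule and data processing,
$$D_{t+1}^{\rm name}\le\frac1m\sum_{i=1}^m\big[D(y_{-i})+D(u_i\mid y)\big].$$
Han's inequality gives $\sum_iD(y_{-i})\le(m-1)D(y)$. Subadditivity for permutations gives $\sum_iD(u_i\mid y)\le2D(u\mid y)$. This proves (b). ∎
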